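# Signed Discrepancy Weights Remove Client Drift with Polynomially Many Clients, for Dirichlet Label Skew and Analytic Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how much of the client drift caused by label skew can be removed by aggregation alone. Clients draw their distributions over $C$ categories from a known symmetric Dirichlet law. Their updates have bounded variance, and the mean update is a bounded analytic function of the category distribution. We determine how many clients a server needs in order to recover, to error $\varepsilon$, the mean update of a perfectly balanced client. Plain averaging stalls at an error of order $1/C$. For $\varepsilon$ below a small constant times $1/C$, the minimax number of clients is
$$\varepsilon^{-2}\Big(1+\frac{\log(1/\varepsilon)}{C}\Big)^{\Theta(C)}.$$
This is at most a polynomial in $1/\varepsilon$, whose degree depends on the Dirichlet parameter and the radius of analyticity but not on $C$ or the model dimension. The upper bound uses explicit signed weights computed from one Kullback–Leibler discrepancy per client. The lower bound holds for every aggregation rule, including nonlinear rules that see the full category distributions. In contrast, nonnegative weights need $(1/(C\varepsilon))^{\Theta(C)}$ clients, even when an oracle chooses them. This can be exponential in $1/\varepsilon$.

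## 1 Introduction

In federated learning (FL), clients train locally and a server merges what they return (McMahan et al., 2017). When clients hold the categories in different proportions, their local trajectories separate. Local training is nonlinear in these proportions, so the deviations do not cancel on average, even if the pooled data are balanced. This *client drift* persists however many clients are averaged.

There are two ways to respond: change local training, or change aggregation. FedDisco (Ye et al., 2023) takes the second. Each client reports one number $d_k$, the discrepancy between its category distribution and the uniform one. It receives a weight proportional to $\mathrm{ReLU}(n_k-ad_k+b)$, where $n_k$ is its relative dataset size. This improves many FL methods in experiments. However, the formula comes from minimizing a surrogate for an upper bound, so the underlying questions remain open. Can aggregation remove the drift, or only reduce it? Is one number per client enough? What is the best that any aggregation rule can do?

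In this paper, we answer these questions for Dirichlet label skew, the standard benchmark model (Hsu et al., 2019). Our starting point is that a KL discrepancy is a sufficient statistic for the Dirichlet concentration. By reweighting on this number, the server can imitate a slightly less heterogeneous population. From several such populations it can extrapolate to a homogeneous one. The main difficulty is to control this extrapolation uniformly in the number of categories and to show that no rule does substantially better.

Our contributions are as follows. The first three assume a known symmetric Dirichlet law, bounded variance, an analytic mean update, and $\varepsilon$ below a small constant times $1/C$.

1. We determine the minimax number of clients over **all** aggregation rules, up to constants in the exponent, and attain it with one discrepancy value per client. It is polynomial in $1/\varepsilon$, uniformly in $C$.
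2. We obtain sharper answers in three regimes: $\Theta(C^j/\varepsilon^2)$ for $C^{-j-1}\ll\varepsilon\ll C^{-j}$ with $j$ fixed; $\varepsilon^{-2+o(1)}$ for $C\ll\log(1/\varepsilon)$; and $\varepsilon^{-3+o(1)}$ for $\log C\ll\log(1/\varepsilon)\ll C$.
3. We show that nonnegative weights need exponentially many clients in $C$, already for two gradient steps on a well-conditioned quadratic.
4. We give two extensions. The $\Theta(C^j/\varepsilon^2)$ law holds for bounded i.i.d. category counts with a known law of sufficiently large support, so categories may be missing. For Dirichlet clients that draw a fixed number of examples, discrepancy weights remove the drift of any bounded local algorithm, with constants that depend on that number and on the population.

## 2 Background of Federated Learning

There are $K$ clients and $C\ge2$ categories. Let $\Delta\subset\mathbb R^C$ be the probability simplex, with vertices $e_c$, and let $T=(1/C,\dots,1/C)$. Client $k$ has category distribution $D_k\in\Delta$. The law of an input given its label is the same for all clients. If $f_c$ is the expected loss on category $c$, a client with distribution $D$ has objective $F_D=\sum_cD_cf_c$. The global objective is $F=F_T$.

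A round proceeds as follows:

1. The server broadcasts a model.
2. Every client runs the same local procedure, independently of the others.
3. Client $k$ uploads a Euclidean vector $Y_k$, its model or model update.
4. The server forms an aggregate $\hat Y$, for instance $\sum_kp_kY_k$.

We call $\Phi(D)=\mathbb E[Y_k\mid D_k=D]$ the *response* of the local procedure. Plain averaging estimates $\mathbb E\Phi(D)$, whereas a homogeneous federation would produce $\Phi(T)$. The difference is the drift. The *error* of an aggregation rule is
$$\big(\mathbb E\|\hat Y-\Phi(T)\|^2\big)^{1/2}.$$
We use the discrepancy
$$d(D)=\mathrm{KL}(T\,\|\,D)=-\frac1C\sum_c\log(CD_c),\qquad d_k=d(D_k).$$

## 3 Motivating Observations

Let $D_k\sim\mathrm{Dir}(\beta,\dots,\beta)$ and put $\alpha=C\beta$. Write $\mathbb E_s$ for expectation under $\mathrm{Dir}(sT)$, so that $\mathbb E=\mathbb E_\alpha$. On $\mathbb R^C\times\mathbb R$, consider
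$$f_c(x,y)=\tfrac12\|x-e_c/6\|^2+\tfrac12y^2-\tfrac12y\langle e_c-T,x\rangle .$$
These quadratics have Hessian eigenvalues in $[1/2,3/2]$. Two unit gradient steps on $F_D$ from the origin give
$$\Phi(D)=\big(D/6,\ \|D-T\|^2/12\big).\tag{1}$$

**All clients can err in the same direction.** The last coordinate of (1) vanishes only at $T$ and is positive elsewhere. In this coordinate, a convex combination is no better than the most balanced client. Nearly balanced clients are exponentially rare in $C$.

**An unclipped discrepancy weight cancels the leading error.** We have $g(s):=\mathbb E_s\|D-T\|^2=(1-1/C)/(s+1)$. The density of $\mathrm{Dir}(sT)$ is proportional to $e^{-sd(D)}\prod_cD_c^{-1}$, so
$$\mathbb E\big[(1-\alpha(d-\mathbb Ed))\,\|D-T\|^2\big]=g(\alpha)+\alpha g'(\alpha)=\frac{g(\alpha)}{\alpha+1}.$$
This weight is FedDisco's formula for equal dataset sizes, with the ReLU removed. It divides the drift in (1) by $\alpha+1$, and its second moment is at most $C$ (Lemma A.2). The next section carries this cancellation to every order and to general local procedures.

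## 4 Theoretical Analysis

**Client complexity.** We use three assumptions.

**Assumption 4.1 (Dirichlet Skew).** The $D_k$ are independent with law $\mathrm{Dir}(\beta,\dots,\beta)$, for a known $\beta>0$.

**Assumption 4.2 (Bounded Variance).** $\mathbb E[\|Y_k-\Phi(D_k)\|^2\mid D_k]\le1$.

**Assumption 4.3 (Analytic Response).** For a known $r\in(0,1]$, the map $\Phi$ extends holomorphically, with $\|\Phi\|\le1$, to
$$\Omega_r=\Big\{D+h:\ D\in\Delta,\ h\in\mathbb C^C,\ \textstyle\sum_ch_c=0,\ \|h\|_1<r\Big\}.$$

The bounds by $1$ fix the units. Our weights sum to one, so it suffices that the assumptions hold for $(Y_k-y_0)/M$, with any fixed $y_0$ and $M>0$. The error is then multiplied by the *scale* $M$. Proposition 4.5 verifies the assumptions for standard local procedures.

We compare three classes of rules. For each, we take the least $K$ at which some rule in the class has error at most $\varepsilon$ for every procedure satisfying Assumptions 4.2 and 4.3.

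- $K_{\rm all}$: the aggregate is any function of $(D_k,Y_k)_{k\le K}$, possibly randomized.
- $K_{\rm disco}$: the aggregate is $\sum_kp_kY_k$, with real weights that sum to one and depend only on $d_1,\dots,d_K$.
- $K_+$: the aggregate is $\sum_kp_kY_k$ with $p_k\ge0$. These weights need not sum to one and may depend on everything, including $\Phi$.

**Theorem 4.4 (Client complexity of removing drift).** *Under Assumptions 4.1–4.3, there is $\kappa>0$ such that the following hold for all $C\ge2$ and $0<\varepsilon\le\kappa/C$. Put $m=\log(1/\varepsilon)$. All constants depend only on $\beta$ and $r$, and in (c) also on $j$.*

*(a) Both $K_{\rm all}$ and $K_{\rm disco}$ equal $\varepsilon^{-2}(1+m/C)^{\Theta(C)}$.*

*(b) $K_+=(1/(C\varepsilon))^{\Theta(C)}$.*

*(c) For each integer $j\ge1$ there are $A',\kappa'>0$ such that both $K_{\rm all}$ and $K_{\rm disco}$ are $\Theta(C^j/\varepsilon^2)$ whenever $A'C^{-j-1}\le\varepsilon\le\kappa'C^{-j}$.*

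*(d) As $\varepsilon\to0$, both are $\varepsilon^{-2+o(1)}$ if $C=o(m)$. Both are $\varepsilon^{-3+o(1)}$ if $m=o(C)$ and $\log C=o(m)$.*

*Proof.* See Appendix A.2. ∎

Since $(1+m/C)^C\le1/\varepsilon$, the count in (a) is polynomial in $1/\varepsilon$. The proof also covers larger $\varepsilon$ on the upper side. There are $A,\gamma$, depending only on $\beta$ and $r$, such that discrepancy weights achieve
$$\text{error}\le AK^{-1/\gamma}\qquad\text{for all }K\text{ and all }C.\tag{2}$$
By contrast, taking $C=\lfloor\kappa/\varepsilon\rfloor$ in (b) gives $K_+=e^{\Theta(1/\varepsilon)}$. Thus no nonnegative rule can guarantee error $o(1/\log K)$ uniformly in $C$.

**Consequences for optimization.** The parameters in the next proposition involve neither $C$ nor the model dimension.

**Proposition 4.5.** *Assumptions 4.2 and 4.3 hold in the following cases.*

*(a) **Local SGD, without convexity.** The client uploads its displacement after $\tau$ steps of size $\eta$, each on a fresh example. Every per-example gradient is holomorphic, with norm at most $G$ and Jacobian norm at most $L$, on the complex $\rho$-neighborhood of the real ball of radius $\eta\tau G$ about the broadcast model. Then one may take*
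$$M=12e^{\eta\tau L}\eta\tau G,\qquad r=\min\Big\{1,\frac{\rho\,e^{-\eta\tau L}}{8e\,\eta\tau G}\Big\}.$$

*(b) **Training to convergence.** The client uploads the minimizer of $F_D$. Each $f_c$ is $\mu$-strongly convex, and $w^*$ minimizes $F$. Each $\nabla f_c$ is holomorphic, with norm at most $G$, on the complex $\rho$-neighborhood of the real ball of radius $\max_c\|\nabla f_c(w^*)\|/\mu$ about $w^*$. Then one may take $M=2G/\mu$ and $r=(\mu\rho/G)^2/8$.*

**Corollary 4.6.** *Under Assumption 4.1, the weights behind (2) have the following guarantees.*

*(a) Suppose that the hypothesis of Proposition 4.5(a) holds at every model, that $\eta\tau L\le1/4$, and that $F\ge F_{\inf}$. Let $\sigma^2$ bound the variance of a stochastic gradient under the balanced distribution. With $K$ fresh clients in each of $R$ rounds,*
$$\min_{t<R}\mathbb E\|\nabla F(w^t)\|^2\le\frac{3(F(w^0)-F_{\inf})}{\eta\tau R}+8\tau\eta^2L^2\sigma^2+O\big(G^2K^{-2/\gamma}\big).$$

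*(b) In the setting of Proposition 4.5(b), a single round gives $\mathbb E\|\hat Y-w^*\|^2=O\big((G/\mu)^2K^{-2/\gamma}\big)$.*

*Proof.* See Appendix A.4 for both statements. ∎

The bound of Ye et al. (2023) contains a term proportional to $\sum_kp_kd_k$. In (a), its place is taken by a term that vanishes as $K$ grows, at a fixed learning rate.

**Beyond the assumptions.** We first replace the Dirichlet law. Suppose that a client's normalized category counts $X_1,\dots,X_C$ are i.i.d. from a known law $\nu$ with mean $1$ and bounded support in $[0,\infty)$. Let $D=X/\sum_cX_c$, with $D=T$ if $X=0$. The upload depends on $X$ only through $D$. An atom of $\nu$ at zero models missing categories, which a client cannot repair by reweighting its own loss.

**Theorem 4.7 (General category counts).** *Fix $j\ge1$, and let $\nu$ have at least $j+2$ support points. Under Assumptions 4.2 and 4.3, there are $A',\kappa'>0$ such that the following hold for $A'C^{-j-1}\le\varepsilon\le\kappa'C^{-j}$. Signed weights computed from one scalar per client attain error $\varepsilon$ with $O(C^j/\varepsilon^2)$ clients. Every rule, even one that sees all counts, needs $\Omega(C^j/\varepsilon^2)$ clients. Nonnegative weights need $e^{\Omega(C)}$. Constants depend on $\nu$, $r$ and $j$.*

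We can instead keep a Dirichlet law and drop both smoothness and global balance.

**Proposition 4.8 (Arbitrary local algorithms).** *Let $D_k\sim\mathrm{Dir}(\alpha Q)$, where $\alpha$ is known and $Q$ is an unknown positive probability vector. Suppose that each client draws $N$ independent examples and uploads an arbitrary, possibly randomized, function of them with norm at most $1$. Then explicit signed weights depending only on $d_1,\dots,d_K$ have error $O(K^{-1/2})$. The constant depends on $N$, $C$, $\alpha$ and $Q$.*

*Proof.* See Appendix A.5 for both statements. ∎

## 5 FL with Signed Discrepancy-Aware Collaboration

### 5.1 Framework

The rule has an order $j$ and two concentrations $s_+>s_-\ge\alpha$. Appendix A.2 gives their values.

**Local training and discrepancy.** Client $k$ trains as usual and uploads $Y_k$ and $d_k$.

**Tilting.** For $s\ge\alpha$, the server forms
$$q_k(s)=\frac{e^{-(s-\alpha)d_k}}{\sum_le^{-(s-\alpha)d_l}}.$$
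Under these weights the clients imitate a sample from $\mathrm{Dir}(sT)$.

**Extrapolation.** Let $x_0,\dots,x_j$ be the points $\cos(i\pi/j)$, mapped affinely from $[-1,1]$ to $[1/s_+,1/s_-]$. The server sets
$$p_k=\sum_{i=0}^j\lambda_i\,q_k(1/x_i),\qquad\lambda_i=\prod_{l\ne i}\frac{x_l}{x_l-x_i}.\tag{3}$$
The $\lambda_i$ are the Lagrange coefficients for evaluation at $x=0$, which corresponds to a homogeneous population. In particular, $\sum_kp_k=1$.

**Aggregation.** The server outputs $\sum_kp_kY_k$.

### 5.2 Discussions

**Relation to FedDisco.** For $j=1$, $s_-=\alpha$ and $s_+\downarrow\alpha$, formula (3) tends to $p_k=(1-\alpha(d_k-\bar d))/K$, where $\bar d$ is the mean discrepancy. FedDisco's affine formula is therefore the first member of this family, with its two tuning parameters now specified. Clipping at zero makes any rule subject to Theorem 4.4(b).

**Communication and computation.** Each client sends one extra number and keeps no state. Given the $\lambda_i$, the weights take $O((j+1)K)$ operations. We make no formal privacy claim.

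**Scope.** The results concern federations with many clients, and the constants are not optimized. The exponent $\gamma$ that we prove grows as $\beta$ or $r$ shrinks. The lower bounds are worst-case statements about aggregation, and they do not restrict methods that redesign local training.

## 6 Related Works

### 6.1 Local Model Adjustment

FedProx (Li et al., 2020) regularizes local training, and SCAFFOLD (Karimireddy et al., 2020) corrects it with control variates exchanged across rounds. Mangold et al. (2025) expand the bias of FedAvg in the step size and cancel its leading term by combining runs with different step sizes. We also use Richardson extrapolation, but in the heterogeneity of the population. This requires one run and applies even when clients train to convergence.

### 6.2 Global Model Adjustment

The idea of weighting by a scalar category discrepancy is due to Ye et al. (2023). FedPALS (Listo Zec et al., 2024) chooses convex weights whose mixture of category distributions matches the target. Its authors prove unbiasedness for one gradient step and note that their argument does not cover several. Theorem 4.4(b) exhibits an obstruction at two steps. It also applies to learned nonnegative weights (Li et al., 2023).

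Kuruzov et al. (2026) obtain minimax guarantees when client objectives differ by independent Gaussian linear terms. In that model the optimal weights are positive. For model merging, Wang et al. (2026) show that mixing weights and mixing data agree to first order. Our results concern the higher-order error that remains.

### 6.3 Mathematical Tools

Signed combinations of positive smoothers are classical (Butzer, 1953; Schucany & Sommers, 1977), as is extrapolation in a noise level (Cook & Stefanski, 1994). Our tilts are Dirichlet kernels (Aitchison & Lauder, 1985). We use the Dirichlet Stein identity (Gan et al., 2017), Ovsyannikov's method of nested domains, and Le Cam's two-point method. Lemma A.1 is a standard importance-sampling estimate (compare Agapiou et al., 2017). What we add is an expansion that is uniform in $C$ at every order, an extrapolation whose variance stays polynomial, and matching hard instances.

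## 7 Conclusions

Under Dirichlet label skew and an analytic response, aggregation alone removes client drift with polynomially many clients. One discrepancy value per client is as useful as the full category distribution, to the precision stated in Theorem 4.4. Requiring nonnegative weights costs exponentially many clients. The exact exponent when $C$ is comparable to $\log(1/\varepsilon)$ remains open, and we have not evaluated the rule experimentally.

## Appendix A: Theoretical Analysis

### A.1 Preliminaries

The letter $A$ denotes a constant, depending only on $\beta$ and $r$, that may change between occurrences. Subscripted constants are fixed. We write $\mathrm{Sym}_j$ for the $j$-th elementary symmetric polynomial.

Every $z\in\Omega_1$ satisfies $\|z\|_1\le2$. We also use the Gamma representation: if $X_1,\dots,X_C$ are i.i.d. $\mathrm{Gamma}(\beta)$ with sum $S$, then $D=X/S$ has law $\mathrm{Dir}(\alpha T)$ and is independent of $S\sim\mathrm{Gamma}(\alpha)$.

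We state four lemmas and defer their proofs to A.3.

**Lemma A.1 (Sampling).** *Let $L_k$ be a fixed function of client $k$'s category data, with mean $1$, and let $\bar L$ be the average of the $L_k$. Let $(q_k)$ be convex weights determined by the category data. If $\|Y_k\|^2$ has conditional mean at most $2$ given these data, then*
$$\frac1K\sum_kL_kY_k+(1-\bar L)\sum_kq_kY_k$$
*is within $\sqrt{8\,\mathbb EL_1^2/K}$ of $\mathbb E[L_1Y_1]$ in $L^2$. For $L_k>0$ and $q_k=L_k/\sum_lL_l$, the displayed vector equals $\sum_kq_kY_k$.*

**Lemma A.2 (Tilting).** *Let $Z(s)=\int_\Delta e^{-sd(D)}\prod_cD_c^{-1}\,\mathrm dD$. Then*
$$(\log Z)'(s)\le-\frac{C-1}{2s},\qquad\mathrm{Var}_s(d)=(\log Z)''(s)\le\frac{C-1}{s^2}.$$
*For $s\ge\alpha$, the density of $\mathrm{Dir}(sT)$ relative to $\mathrm{Dir}(\alpha T)$ is proportional to $e^{-(s-\alpha)d}$. Its second moment is at most*
$$V(s)=\min\{s/\alpha,\ 1+(s/\alpha-1)^2\}^C.$$

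**Lemma A.3 (Expansion, uniformly in $C$).** *Let $B=162/r^3$. Under Assumption 4.3, there are vectors $b_0=\Phi(T),b_1,b_2,\dots$ such that, for all $n\ge1$ and $s>0$,*
$$\|b_n\|\le(Bn)^n,\qquad\Big\|\mathbb E_s\Phi-\sum_{l<n}b_ls^{-l}\Big\|\le(Bn/s)^n.$$

**Lemma A.4 (Hard instances).** *Let the clients be i.i.d. from any population. Let $P$ be a real polynomial with $P(0)=0$, $P(T)=1$ and $|P|\le1/(6\varepsilon)$ on $\Omega_1$. Then every rule with worst-case error at most $\varepsilon$ needs*
$$K\ge\frac1{36\,\varepsilon^2\,\mathbb EP(D)^2}.$$

### A.2 Proof of Theorem 4.4

Since $K_{\rm all}\le K_{\rm disco}$, we bound $K_{\rm disco}$ from above and $K_{\rm all}$ from below. Taking $\kappa$ small ensures $m\ge6$.

#### A.2.1 Bounding the error of (3)

Put $\Lambda=\sum_i|\lambda_i|$. The $\lambda_i$ alternate in sign, and the degree-$j$ Chebyshev polynomial alternates between $\pm1$ at the points $\cos(i\pi/j)$. So $\Lambda$ is the value of that polynomial at $(s_++s_-)/(s_+-s_-)$, which gives
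$$\Lambda\le\Big(\frac{\sqrt{s_+}+\sqrt{s_-}}{\sqrt{s_+}-\sqrt{s_-}}\Big)^j.\tag{4}$$

We have $\sum_i\lambda_ix_i^l=0$ for $1\le l\le j$. For $l>j$, the interpolation error formula shows that $|\sum_i\lambda_ix_i^l|$ equals $\prod_ix_i$ times the divided difference of $x^l$ at $0,x_0,\dots,x_j$. This divided difference is the sum of all $\binom{l-1}{j}$ monomials of degree $l-j-1$ in $x_0,\dots,x_j$. Hence $|\sum_i\lambda_ix_i^l|\le(2/s_-)^l$.

Apply Lemmas A.1 and A.2 to each tilt, and Lemma A.3 to $\sum_i\lambda_i\mathbb E_{1/x_i}\Phi$. For every $n>j$ we obtain
$$\text{error}\le\sum_{l=j+1}^{n-1}\Big(\frac{2Bl}{s_-}\Big)^l+\Lambda\Big(\frac{Bn}{s_-}\Big)^n+\Lambda\sqrt{\frac{8V(s_+)}K}.\tag{5}$$
For a single tilt, $p_k=q_k(s)$, the same lemmas give
$$\text{error}\le B/s+\sqrt{8V(s)/K}.\tag{6}$$

#### A.2.2 Bounding $K_{\rm disco}$

**Many categories.** For $1\le j\le C$, take
$$s_-=\alpha,\qquad s_+=\alpha\big(1+\sqrt{j/C}\big).$$
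Then $V(s_+)\le e^j$, and (4) gives $\Lambda^2\le(36C/j)^j$. Put $J=j+1$ and $n=2J$, and note that $\Lambda\le(72C/J)^J$. If $4BJ/\alpha\le1/2$, the first two terms of (5) total at most
$$2\Big(\frac{4BJ}{\beta C}\Big)^J+\Big(\frac{288B^2J}{\beta^2C}\Big)^J.$$
So there is $A_0\ge1$ such that, whenever $J\le C/A_0$,
$$\text{error}\le\Big(\frac{A_0J}C\Big)^J+\sqrt{\frac{8(100C/j)^j}K}.\tag{7}$$
For fixed $j$ this proves the upper bound in (c). The range in (c) is nonempty only if $C\ge A'/\kappa'$, so $C$ may be assumed large there.

Now suppose $C\ge2eA_0m$. Choose the least $J\ge2$ with $(A_0J/C)^J\le\varepsilon/2$. The value $\lceil m\rceil+1$ qualifies, so $J\le2m$.

Moreover $(A_0j/C)^j>\varepsilon/2$. This follows from minimality if $j\ge2$, and from $\varepsilon\le1/C$ if $j=1$. Therefore
$$j\log\frac C{A_0j}\le m+1,\qquad j\le\frac{m+1}{\log(C/(2A_0m))}.$$
By (7), $\lceil32(100C/j)^j/\varepsilon^2\rceil$ clients suffice, and so
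$$\log(\varepsilon^2K_{\rm disco})\le m+O\Big(1+\frac m{\log(C/(2A_0m))}\Big).$$
Here $m\le C$, so $m\le2C\log(1+m/C)$. This gives the upper bound in (a) for this range. When $m=o(C)$, the right side is $(1+o(1))m$, as required in (d).

**Few categories.** Suppose $C<2eA_0m$. Take
$$j=\lceil m\rceil,\qquad s_-=\max\{\alpha,\,9B(j+1)\},\qquad s_+=(2+m/C)^2s_-.$$
By (4),
$$\Lambda\le\Big(1+\frac{2C}{C+m}\Big)^j\le\min\{3^j,e^{2C}\}.$$
With $n=j+1$, the sum in (5) is empty and the next term is at most $3^j9^{-j-1}\le\varepsilon/2$. Also $V(s_+)\le(A(1+m/C)^3)^C$. Hence
$$\log(\varepsilon^2K_{\rm disco})\le AC+3C\log(1+m/C)=O\big(C\log(1+m/C)\big),$$
because $m/C$ is bounded below. This completes the upper bound in (a).

**The uniform bound (2).** Part (a) handles $\varepsilon\le\kappa/C$. If $2B/\alpha\le\varepsilon\le1$, then (6) with $s=\alpha$ requires only $\lceil32/\varepsilon^2\rceil$ clients. In the remaining range, we aim for accuracy $\kappa/C$, which is at least a constant times $\varepsilon$. So $A\varepsilon^{-\gamma}$ clients suffice for all $\varepsilon\le1$. Since (5) and (6) decrease with $K$, (2) follows.

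#### A.2.3 Bounding $K_{\rm all}$

**A polynomial for few categories.** Let $n=\lfloor m/C\rfloor\ge1$ and $P(z)=\prod_c(Cz_c)^n$. By the AM–GM inequality, $|P|\le2^{nC}\le2^m\le1/(6\varepsilon)$ on $\Omega_1$. On the simplex $P=e^{-nCd}$, so Lemma A.2 gives
$$\mathbb EP^2=\frac{Z(\alpha+2nC)}{Z(\alpha)}\le(1+2n/\beta)^{-(C-1)/2}.$$
By Lemma A.4, there is $A_1$ such that $m\ge A_1C$ implies
$$\log(\varepsilon^2K_{\rm all})\ge\frac C{16}\log(1+m/C).$$
This proves the lower bound in (a) for this range. The first claim of (d) follows, because $C\log(1+m/C)=o(m)$ when $C=o(m)$.

**A polynomial for many categories.** Let $n=\lfloor C/2\rfloor\ge C/3$ and $\theta=1/(2\beta+1)$. For $i\le n$ and $1\le j\le n$, define
$$u_i(z)=\theta(z_{2i-1}+z_{2i})^2-(z_{2i-1}-z_{2i})^2,\qquad P(z)=\frac{\mathrm{Sym}_j(u_1(z),\dots,u_n(z))}{\binom nj(4\theta/C^2)^j}.$$
Then $P(0)=0$ and $P(T)=1$.

To bound $P$ on $\Omega_1$, put $a_i=|z_{2i-1}|+|z_{2i}|$. We have $|u_i|\le2a_i^2$ and $\sum_ia_i\le2$, so
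$$|\mathrm{Sym}_j(u)|\le2^j\,\mathrm{Sym}_j(a)^2\le8^j/j!^2.$$
Using $j!\ge(j/e)^j$ and $\binom nj\ge(n/j)^j$, we get $|P|\le(AC/j)^j$.

For the second moment, use the Gamma representation. The variables $u_i(X)$ are i.i.d., with mean $\theta\cdot2\beta(2\beta+1)-2\beta=0$ and a finite variance $v_\beta$. By homogeneity and independence,
$$\mathbb ES^{4j}\cdot\mathbb E\,\mathrm{Sym}_j(u(D))^2=\mathbb E\,\mathrm{Sym}_j(u(X))^2=\binom njv_\beta^j.$$
Since $\mathbb ES^{4j}\ge(C\beta)^{4j}$,
$$\mathbb EP^2\le\binom nj^{-1}\Big(\frac{v_\beta}{16\theta^2\beta^4}\Big)^j\le(Aj/C)^j.$$
Lemma A.4 now gives $\kappa_1\in(0,1/2]$ such that, for $1\le j\le C/2$,
$$\varepsilon\le(\kappa_1j/C)^j\quad\Longrightarrow\quad\varepsilon^2K_{\rm all}\ge(\kappa_1C/j)^j.\tag{8}$$
For fixed $j$, this is the lower bound in (c).

**Choosing $j$.** Suppose $m<A_1C$, and put $h(j)=j\log(C/(\kappa_1j))$. Since $m\ge\log(C/\kappa)$, a small enough $\kappa$ ensures both $C\ge\kappa_1^{-3}$ and $h(1)\le m$. Let $j$ be the largest integer in $[1,\kappa_1^3C]$ with $h(j)\le m$. By (8),
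$$\log(\varepsilon^2K_{\rm all})\ge h(j)-2j\log(1/\kappa_1)\ge h(j)/2.\tag{9}$$
If $j+1>\kappa_1^3C$, then $h(j)\ge j\ge\kappa_1^3m/(2A_1)$. Otherwise maximality gives
$$m<h(j+1)\le h(j)+\log\frac C{\kappa_1j}\le2h(j).\tag{10}$$
In both cases (9) is $\Omega(m)$. As $m\ge C\log(1+m/C)$, this completes (a).

If $m=o(C)$, then $j\le m$, so (10) eventually applies, and $j\le m/\log(C/(\kappa_1m))=o(m)$. The first inequality in (9) then yields
$$\log(\varepsilon^2K_{\rm all})\ge m-\log(C/\kappa_1)-o(m).$$
This completes (d).

#### A.2.4 Bounding $K_+$

For the upper bound, use (6) with $s=2B/\varepsilon$, which exceeds $\alpha$ when $\kappa$ is small. It gives
$$K_+\le33\,\varepsilon^{-2}\Big(\frac{2B}{\beta C\varepsilon}\Big)^C=(C\varepsilon)^{-O(C)}.$$

For the lower bound, use the noiseless procedure (1). On $\Omega_1$ it satisfies $\|\Phi\|^2\le1/9+9/16<1$. If $\sum_kp_k\le1/2$, the first $C$ coordinates of the aggregate are at distance at least $1/(12\sqrt C)$ from $T/6$. Otherwise the last coordinate is at least $\min_k\|D_k-T\|^2/24$.

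A rule with error at most $\varepsilon$ is within $2\varepsilon$ of $\Phi(T)$ with probability at least $3/4$. Since $2\varepsilon<1/(12\sqrt C)$, a union bound gives
$$K\cdot\Pr\big(\|D-T\|^2\le48\varepsilon\big)\ge3/4.\tag{11}$$

Put $t=48C\varepsilon\le1$. In the Gamma representation, $X-\beta\mathbf 1=S(D-T)+(S-\alpha)T$. So the independent events $\|D-T\|^2\le t/C$ and $1\le S/\alpha\le1+\sqrt t$ together imply $\sum_c(X_c-\beta)^2\le9\beta^2Ct$.

The density of $S/\alpha$ on $[1,2]$ is at least $\alpha^\alpha e^{-2\alpha}/(2\Gamma(\alpha))\ge A^{-C}$. The density of $X_1$ is bounded on $[\beta/2,\infty)$, so $\mathbb Ee^{-(X_1-\beta)^2/t}\le A\sqrt t$. By Markov's inequality,
$$\Pr\big(\|D-T\|^2\le t/C\big)\cdot A^{-C}\sqrt t\le e^{9\beta^2C}(A\sqrt t)^C.$$
Thus the probability in (11) is at most $(AC\varepsilon)^{(C-1)/2}$. For small $\kappa$ this proves (b). ∎

### A.3 Proofs of the Lemmas

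**Proof of Lemma A.1.** The first term has mean $\mathbb E[L_1Y_1]$ and total variance at most $2\mathbb EL_1^2/K$. By convexity, $\|\sum_kq_kY_k\|^2$ has conditional mean at most $2$. So the second term has second moment at most $2\mathbb E(1-\bar L)^2\le2\mathbb EL_1^2/K$. The triangle inequality gives the bound. The last claim follows from $L_k/K=\bar Lq_k$. ∎

**Proof of Lemma A.2.** Put $b=s/C$. Then $Z(s)=C^s\Gamma(b)^C/\Gamma(s)$, and Gauss's multiplication formula gives
$$\log Z(s)=\text{const}+\sum_{i=1}^{C-1}\big[\log\Gamma(b)-\log\Gamma(b+i/C)\big].$$
The digamma function $\psi$ is concave and satisfies $\psi(b+1)-\psi(b)=1/b$. Hence, for $t\in[0,1]$,
$$\psi(b+t)-\psi(b)\ge t/b,\qquad\psi'(b)-\psi'(b+t)\le1/b^2.$$
Summing over $t=i/C$ proves both derivative bounds.

The relative density is $e^{-(s-\alpha)d}Z(\alpha)/Z(s)$. Its second moment is $Z(\alpha)Z(2s-\alpha)/Z(s)^2$. The function $\log Z(s)+(C-1)\log s$ is concave, so this moment is at most $(y^2/(2y-1))^{C-1}$, where $y=s/\alpha\ge1$. Finally, $y^2/(2y-1)\le\min\{y,1+(y-1)^2\}$. ∎

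**Proof of Lemma A.3.** The Dirichlet Stein identity (Gan et al., 2017, Lemma 3.1) states that, for $U$ smooth on the simplex,
$$s\,\mathbb E_s\nabla U(D)[D-T]=\mathbb E_s\sum_cD_c\nabla^2U(D)[e_c-D,e_c-D].$$
Let $\Psi$ be holomorphic on $\Omega_r$, and write $z_t=T+t(z-T)$. Apply the identity to $U(z)=\int_0^1(\Psi(z_t)-\Psi(T))\,\mathrm dt/t$. Since $\nabla U(z)[z-T]=\Psi(z)-\Psi(T)$, we obtain
$$\mathbb E_s\Psi=\Psi(T)+\frac1s\mathbb E_s\mathcal S\Psi,\qquad\mathcal S\Psi(z)=\int_0^1t\sum_cz_c\nabla^2\Psi(z_t)[e_c-z,e_c-z]\,\mathrm dt.$$
The map $\mathcal S\Psi$ is again holomorphic on $\Omega_r$. Iterating gives
$$\mathbb E_s\Phi=\sum_{l<n}s^{-l}\mathcal S^l\Phi(T)+s^{-n}\mathbb E_s\mathcal S^n\Phi.$$
It remains to show that $\|\mathcal S^n\Phi\|\le(Bn)^n$ on $\Delta$.

For $0<u\le1$, let $\Omega^u=T+u(\Omega_r-T)$, and let $\|\cdot\|_{(u)}$ be the supremum norm on $\Omega^u$. The set $\Omega_r-T$ is convex and contains every zero-sum vector of $\ell_1$ norm less than $r$. So for $z\in\Omega^u$ and $u<u'\le1$, the set $\Omega^{u'}$ contains the open $\ell_1$ ball of radius $(u'-tu)r$ about $z_t$, within the hyperplane $\sum_cz_c=1$.

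Cauchy's estimate, with $\|z\|_1\le2$ and $\|e_c-z\|_1\le3$, now gives
$$\|\mathcal S\Psi\|_{(u)}\le\frac{36}{r^2}\int_0^1\frac{\mathrm dt}{(u'-tu)^2}\,\|\Psi\|_{(u')}=\frac{36}{r^2u'(u'-u)}\|\Psi\|_{(u')}.\tag{12}$$
Although $\mathcal S$ takes two derivatives, it loses only one power of $u'-u$.

Let $u_0=2/(2+r)$, so that $u_0\ge2/3$ and $1-u_0\ge r/3$. We have $\Delta\subset\Omega^{u_0}$, because $T+(D-T)/u_0=D+\frac r2(D-T)$ and $\|D-T\|_1<2$. Divide $[u_0,1]$ into $n$ equal parts and apply (12) to each. Every application costs at most $162n/r^3=Bn$. ∎

**Proof of Lemma A.4.** For $\phi=\pm3\varepsilon P$, consider the polynomial losses
$$f_c(x,y)=\tfrac12\|x-e_c/4\|^2+\tfrac12y^2-y\,\phi(4x).$$
Since $\phi(0)=0$, two unit gradient steps on $F_D$ from the origin give $\Phi(D)=(D/4,\phi(D))$. Add standard Gaussian noise to the last coordinate of the second step. Both procedures satisfy Assumptions 4.2 and 4.3 for every $r\le1$.

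The two laws of the server's observations have KL divergence $18K\varepsilon^2\mathbb EP^2$. If this is at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Under one of the two procedures, the sign of the last output coordinate is then wrong with probability at least $1/4$. The target values of that coordinate are $\pm3\varepsilon$, so the error is at least $3\varepsilon/2$. ∎

### A.4 Proofs of Proposition 4.5 and Corollary 4.6

**Proof of Proposition 4.5(a).** Uploads have norm at most $\eta\tau G$, which gives the variance bound. Let $W(c_1,\dots,c_\tau)$ be the mean upload given the sampled labels. Then
$$\Phi(z)=\sum_{c_1,\dots,c_\tau}W(c_1,\dots,c_\tau)\prod_tz_{c_t}.$$
Put $z=D+h$, and expand according to the set $I$ of steps that take a factor from $h$. Since $\sum_ch_c=0$, we may replace $W$ by its mixed difference over the steps in $I$, relative to a fixed label.

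To bound a mixed difference of order $n=|I|\ge1$, fix one example at each step outside $I$ and two examples, with gradients $g_t$ and $g_t'$, at each $t\in I$. At step $t\in I$ use the gradient $\theta_tg_t+(1-\theta_t)g_t'$. For $\theta\in[0,1]^I$, the trajectory stays in the real ball.

Now move each $\theta_t$ by a complex number of modulus at most $R_n=\rho e^{-\eta\tau L}/(4n\eta G)$. Each step multiplies the deviation of the trajectory by at most $1+\eta L$, and each step in $I$ adds at most $2\eta GR_n$. The deviation therefore stays at most $\rho/2$.

By Cauchy's estimate, the mixed derivative of the output in $\theta$ has norm at most $(\rho/2)R_n^{-n}$. Integrating over $[0,1]^I$ and averaging over examples gives the same bound for the mixed difference of $W$.

Let $\vartheta=4e\,\eta\tau Ge^{\eta\tau L}/\rho$, so that $\vartheta r\le1/2$. Using $\binom\tau n\le(e\tau/n)^n$, on $\Omega_r$ we obtain
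$$\|\Phi\|\le\eta\tau G+\frac\rho2\sum_{n\ge1}(\vartheta r)^n\le\eta\tau G+\rho\vartheta\le M.\qquad∎$$

**Proof of Proposition 4.5(b).** The upload has no variance given $D$. By Cauchy's estimate, the Hessians on the real ball lie between $\mu I$ and $(G/\rho)I$. Let $w_t(z)$ be the iterates of gradient descent on $F_z$ from $w^*$, with step $\eta=\rho/G$. For $D\in\Delta$, the step is a $(1-\eta\mu)$-contraction that maps the ball into itself. So $w_t(D)$ converges to the local minimizer.

For $z=D+h\in\Omega_r$, let $\delta_t=\|w_t(z)-w_t(D)\|$. While $\delta_t\le\rho/2$, Cauchy's bound on the Taylor remainder gives
$$\delta_{t+1}\le(1-\eta\mu)\delta_t+2\eta G\delta_t^2/\rho^2+\eta rG.$$
Put $\delta_*=\mu\rho^2/(4G)\le\rho/4$. If $\delta_t\le\delta_*$, each of the last two terms is at most $\eta\mu\delta_*/2$. So $\delta_t\le\delta_*$ for all $t$.

The maps $w_t(z)-w^*$ are therefore holomorphic on $\Omega_r$ and bounded by $2G/\mu$. By Montel's theorem, a subsequence converges to the required extension. ∎

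**Proof of Corollary 4.6.** Part (b) is (2) with $M=2G/\mu$ and $\Phi(T)=w^*$.

For (a), fix the broadcast model $w$. Let $\delta$ be the largest $L^2$ distance from $w$ of the local iterates of a balanced client. Then
$$\delta\le\eta\sigma\sqrt\tau+\eta\tau\big(\|\nabla F(w)\|+L\delta\big).$$
Hence $\Phi(T)=-\eta\tau(\nabla F(w)+\zeta)$, where
$$\|\zeta\|\le L\delta\le\tfrac13\|\nabla F(w)\|+\tfrac43L\eta\sigma\sqrt\tau.$$
By (2) and Proposition 4.5(a), the aggregate is $-\eta\tau(\nabla F(w)+\zeta+\xi)$, with $\mathbb E\|\xi\|^2=O(G^2K^{-2/\gamma})$. Smoothness gives
$$\begin{aligned}\mathbb EF(w^+)-F(w)&\le\frac{\eta\tau}2\Big(-\|\nabla F(w)\|^2+\mathbb E\|\zeta+\xi\|^2\Big)\\&\le\frac{\eta\tau}2\Big(-\frac23\|\nabla F(w)\|^2+\frac{16}3\tau\eta^2L^2\sigma^2+3\,\mathbb E\|\xi\|^2\Big).\end{aligned}$$
Summing over rounds finishes the proof. ∎

### A.5 Proofs of Theorem 4.7 and Proposition 4.8

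**Proof of Theorem 4.7.** Constants here depend on $\nu$, $r$ and $j$. As before, we may assume that $C$ is large.

*The weights.* Let $\omega=\delta_1-\nu$, where $\delta_1$ is the point mass at $1$. By the support condition, $L^2(\nu)$ defines an inner product on polynomials of degree at most $j+1$. So there is such a polynomial $\chi$ with $\int p\chi\,\mathrm d\nu=\int p\,\mathrm d\omega$ for all $p$ of degree at most $j+1$. In particular $\int\chi\,\mathrm d\nu=0$. Each client reports
$$H=\sum_{i=0}^j\mathrm{Sym}_i\big(\chi(X_1),\dots,\chi(X_C)\big).$$
By orthogonality, $\mathbb EH=1$ and $\mathbb EH^2=O(C^j)$. The server uses $p_k=(1+H_k-\bar H)/K$. By Lemma A.1 with $q_k=1/K$, the aggregate is within $O(\sqrt{C^j/K})$ of $\mathbb E[H\Phi(D)]$.

*The bias.* Let $\Psi(x)=\varphi(\bar x)\Phi(x/\sum_cx_c)$, where $\bar x$ is the mean coordinate and $\varphi$ is a smooth cutoff equal to $0$ below $1/4$ and $1$ above $1/2$. By Hoeffding's inequality and Cauchy–Schwarz, replacing $\Phi(D)$ by $\Psi(X)$ changes $\mathbb E[H\Phi(D)]$ by $O(C^{j/2}e^{-\Omega(C)})$.

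If $x\ge0$ and $\bar x\ge1/4$, a complex perturbation of $x$ of $\ell_1$ norm at most $rC/16$ moves $x/\sum_cx_c$ by at most $2r/3$. So each partial derivative of $\Psi$ of fixed order $n$ is $O(C^{-n})$.

Now integrate $\Psi$, in a bounded number of distinct coordinates, against fixed compactly supported signed measures. Suppose the $l$-th measure annihilates polynomials of degree less than $n_l$. Taylor's formula in each of these coordinates bounds the result by $O(C^{-\sum_ln_l})$, uniformly in the other coordinates. Both $\omega$ and $\chi\nu$ qualify with $n_l=2$, and their difference qualifies with $n_l=j+2$.

Let $g(t)=\int\Psi\,\mathrm d(\nu+t\omega)^{\otimes C}$. For $t\in[0,1]$, the measure $\nu+t\omega$ is a probability measure, so $g^{(j+1)}(t)=O(C^{j+1}\cdot C^{-2j-2})$. Hence
$$\Phi(T)=g(1)=\sum_{|I|\le j}\int\Psi\,\mathrm d\omega^{\otimes I}\,\mathrm d\nu^{\otimes I^c}+O(C^{-j-1}).$$
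Replacing every $\omega$ by $\chi\nu$ turns this sum into $\mathbb E[H\Psi]$. Doing so one coordinate at a time, the terms with $|I|=i\ge1$ change in total by
$$O\big(C^i\cdot C^{-(j+2)-2(i-1)}\big)=O(C^{-j-1}).$$
The error is thus $O(C^{-j-1}+\sqrt{C^j/K})$.

*The lower bounds.* Let $v=\mathbb EX_1^2>1$ and
$$P(z)=\Big(\frac{v(\sum_cz_c)^2-C\sum_cz_c^2}{v-1}\Big)^j.$$
Then $P(0)=0$, $P(T)=1$, and $|P|=O(C^j)$ on $\Omega_1$. For $X\ne0$, we have $C\sum_cD_c^2=\overline{X^2}/\bar X^2$. Hoeffding's inequality for these two empirical means gives $\mathbb EP^2=O(C^{-j})$; the event $\bar X<1/2$ contributes only $O(C^{2j}e^{-\Omega(C)})$. Lemma A.4 yields $K=\Omega(C^j/\varepsilon^2)$. Revealing the counts does not change the KL divergence in its proof.

Finally, $C\|D-T\|^2=\overline{X^2}/\bar X^2-1\ge(v-1)/2$, except with probability $e^{-\Omega(C)}$. Inequality (11) holds for any population, so nonnegative weights need $e^{\Omega(C)}$ clients. ∎

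**Proof of Proposition 4.8.** Conditioning on the $N$ labels shows that $\Phi$ is a homogeneous polynomial of degree $N$. Tilting by $e^{-(s-\alpha)d}$ produces the law $\mathrm{Dir}(\alpha Q+(s-\alpha)T)$. Let $g(s)$ be the mean of $\Phi$ under this law, and write $(s)_N=s(s+1)\cdots(s+N-1)$.

A monomial $\prod_cD_c^{n_c}$ of degree $N$ has mean
$$\frac1{(s)_N}\prod_c\big(\alpha Q_c+(s-\alpha)/C\big)_{n_c}.$$
So $(s)_N\,g(s)$ is a polynomial in $s$ of degree at most $N$, and its coefficient of $s^N$ is $\Phi(T)$. Taking its divided difference at the points $s_i=\alpha+i$ gives the exact identity
$$\Phi(T)=\sum_{i=0}^N\lambda_i\,g(s_i),\qquad\lambda_i=\frac{(s_i)_N}{\prod_{l\ne i}(s_i-s_l)}.$$
Use the weights $p_k=\sum_i\lambda_iq_k(s_i)$, which do not involve $Q$. Each tilt has a bounded density because $d\ge0$. Lemma A.1 then gives error $O(K^{-1/2})$. ∎
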